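\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{Limits to the improved estimation of the MSE matrices\\
of shrinkage estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how accurately the mean squared error (MSE) matrix of an estimator of a $p$-variate normal mean can be estimated under scaled squared Frobenius loss, when the unknown variance is estimated with $n$ degrees of freedom. We prove a finite-sample lower bound for every estimator of the mean with finite risk. For a class of monotone shrinkage estimators, an explicit positive definite estimator attains the bound to first order as $p,n\to\infty$. For the James--Stein estimator and its positive part the minimax risk is then $(\kappa+o(1))p^2$, where $\kappa=(587-143\sqrt{13})/1458\approx0.049$, whereas the unbiased estimator and Hara's improvements of it have maximum risk $(1+o(1))p^2$. We also optimize over all minimax estimators of the mean that save a fraction $\Delta$ of the risk at some point. For $p\ge3$, $n\ge1$ and $\Delta$ between $1/(3p)$ and the largest fraction saved by the James--Stein estimator, we determine the least maximum risk of estimating the MSE matrix up to absolute constants.
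\end{abstract}

\section{Introduction}

Stein \cite{Stein} and James and Stein \cite{JS} showed that shrinkage reduces the total risk of estimating a normal mean in three or more dimensions. The precision of individual components, and of their linear combinations, is described by the MSE matrix. This matrix depends on the unknown mean, so it must be estimated before it can be reported.

Carter et al.\ \cite{Carter} obtained the uniformly minimum variance unbiased estimator (UMVUE) of the MSE matrix of the James--Stein estimator, and Wan et al.\ \cite{Wan} treated more general shrinkage functions. The UMVUE can have negative eigenvalues. Kubokawa and Srivastava \cite{KS} removed them by truncation and compared the result with the UMVUE under quadratic loss. Hara \cite{Hara} developed such truncations for a wide class of shrinkage estimators, and found large gains in simulations in dimensions five and ten. These results leave open how much improvement is possible.

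The closest lower bounds that we know of are due to Leeb and P\"otscher \cite{LP}. They showed, in fixed dimension, that the risks or distributions of various shrinkage-type estimators cannot be estimated uniformly consistently. There is also a large literature on estimating the scalar loss; see Fourdrinier and Wells \cite{FW} and Bellec and Zhang \cite{BZ}. We are not aware of an earlier determination of the minimax risk for the MSE matrix, even in order of magnitude.

In this article we give two answers. First we fix a monotone shrinkage estimator. Let $p$ be the dimension, $n$ the degrees of freedom for the variance and $\lambda$ the noncentrality parameter. To first order as $p,n\to\infty$, the risk of the UMVUE can be multiplied by $\{\lambda/(p+\lambda)\}^2$. No smaller factor is possible on average over the direction of the mean. One positive definite estimator achieves this factor for all $\lambda$ at once, while the factor for Hara's estimators is one. For the James--Stein estimator the maximum risk falls about twentyfold.

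The remaining risk is still of order $p^2$, so we next ask whether another estimator of the mean has an MSE matrix that is easier to estimate. We allow every minimax estimator that saves a fraction $\Delta$ of the risk at one parameter point, where $\Delta$ lies between $1/(3p)$ and the largest fraction saved by the James--Stein estimator. With $m=\min(p,n)$, the least maximum risk has the exact order
\begin{equation}\label{T}
T_{p,n}(\Delta)=\frac pn+\frac{p^{3/2}\Delta^3}{m^{1/2}}
+\frac{p^2\Delta^4}{m}\log\frac e{1-\Delta}.
\end{equation}
This statement is not asymptotic.

Section 2 fixes the notation and recalls the known estimators. Section 3 contains the general lower bound and the estimator that attains it. Section 4 establishes the order (\ref{T}), and Section 5 discusses what remains open. The longer proofs are in the Appendix.

\section{Preliminary facts on MSE matrices and their estimators}

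We observe independent variables
\[
X\sim\mathrm N_p(\theta,\sigma^2I),\qquad S\sim\sigma^2\chi^2_n,
\]
where $p\ge3$, $n\ge1$ and $(\theta,\sigma)$ is unknown. Write
\[
W=\frac{\|X\|^2}S,\quad u=\frac X{\|X\|},\quad
\lambda=\frac{\|\theta\|^2}{\sigma^2},\quad c=\frac{p-2}{n+2},\quad m=\min(p,n).
\]
For matrices, $\langle A,B\rangle=\tr A'B$ and $\|A\|^2=\langle A,A\rangle$. The letter $C$ denotes positive absolute constants, and the constants in $O(\cdot)$ are also absolute.

An estimator $\delta$ of $\theta$ is any measurable function of $(X,S)$ whose risk is finite everywhere. Its MSE matrix and its MSE are
\[
M=\E[(\delta-\theta)(\delta-\theta)'],\qquad R=\tr M.
\]
It is minimax if $R\le p\sigma^2$ for all $(\theta,\sigma)$. A symmetric estimator $\hat M$ of $M$ is evaluated by
\[
D(\hat M)=\sigma^{-4}\,\E\|\hat M-M\|^2 ,
\]
which is the risk used in \cite{Hara}, divided by $\sigma^4$. Writing $\theta=\sigma\sqrt\lambda\,\omega$, we use a bar for the average over $\omega$ uniform on the unit sphere, with $\lambda$ and $\sigma$ fixed. If $\delta$ and $\hat M$ are orthogonally equivariant, then $\bar R=R$ and $\bar D=D$.

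The shrinkage estimators of \cite{Hara} have the form
\[
\delta_\phi=(1-h(W))X,\qquad h(W)=\phi(W)/W.
\]
Let $\Phi$ be the class of $\phi$ such that $0\le\phi\le2c$, $\phi$ is nondecreasing and $h$ is nonincreasing. These estimators are minimax \cite{Baranchik}. The choices $\phi=c$ and $\phi=\min(W,c)$ give the James--Stein estimator $\delta_{JS}$ and its positive part $\delta_{JS}^+$. For $\phi\in\Phi$, the function $h$ is locally Lipschitz and $0\le-Wh'\le h$ almost everywhere. Put
\[
g_1(W)=W^{n/2}\int_W^\infty\frac{h(y)}{y^{n/2+1}}\,dy,\qquad
g_2(W)=-2W^{n/2}\int_W^\infty\frac{h'(y)}{y^{n/2}}\,dy,
\]
so that $0\le g_1\le2h/n$ and $0\le g_2\le4h/n$. Hara's estimators can be written, with functions $\xi$ and $\eta$ of $W$, as
\begin{equation}\label{class}
S\Bigl\{\Bigl(\frac1n-g_1\xi\Bigr)(I-uu')
+\Bigl(\frac1n-g_1\eta+g_2\Bigr)uu'\Bigr\}+h^2XX'.
\end{equation}
The UMVUE is the case $\xi=\eta=1$. We call (\ref{class}) a \emph{truncated estimator} if
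\[
0\le\xi,\ \eta\le\max\{1,1/(ng_1)\}.
\]
For $\phi\in\Phi$ this covers the UMVUE and all the estimators of $M$ obtained from Theorems 5--8 of \cite{Hara}. (The constant $\beta^{(2)}_{p,n}$ used there is nonnegative, being the supremum of a sequence that tends to zero.)

We need two standard facts. Let $J$ be Poisson with mean $\lambda/2$. Let $\E_d$ denote expectation when, given $J$, $W$ is the ratio of independent $\chi^2_{d+2J}$ and $\chi^2_n$ variables. For $\sigma=1$ and bounded measurable $f$, we have \cite[Appendix B]{JB}
\begin{equation}\label{JB}
\E[f(W)X]=\E_{p+2}[f]\,\theta,\qquad
\E[f(W)XX']=\E_{p+2}[f]\,I+\E_{p+4}[f]\,\theta\theta'.
\end{equation}
If $\phi$ is bounded and Lipschitz, then by Efron and Morris \cite{EM}
\begin{equation}\label{EM}
p-R/\sigma^2=\E\bigl[h\{2(p-2)-(n+2)\phi\}+4\phi'(1+\phi)\bigr].
\end{equation}
In particular, $\delta_{JS}$ saves the most at $\theta=0$, where it saves the fraction
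\[
\Delta_{JS}=\frac{n(p-2)}{p(n+2)}
\]
of $p\sigma^2$. Note that $1/9\le\Delta_{JS}\le1-2/(3m)$.

\section{The largest improvement for a given estimator of the mean}

\subsection{A lower bound for all estimators of the MSE matrix}

The following bound requires no symmetry or smoothness of $\delta$ or $\hat M$. For $\lambda>0$ define
\[
\mu=\sigma^{-2}\,\overline{\omega'M\omega},\qquad
q=\frac{2p}\lambda+\frac{p(p+1)(p-2)}{(p-1)\lambda^2}.
\]

\begin{theorem}\label{th1}
Let $\lambda>0$, let $\delta$ be any estimator of $\theta$, and let $\hat M$ be any estimator of its MSE matrix, possibly depending on $\lambda$ and $\sigma$. Then
\begin{equation}\label{lb}
\bar D(\hat M)\ge\frac q{1+q}\cdot\frac p{p-1}
\Bigl(\mu-\frac{\bar R}{p\sigma^2}\Bigr)^2.
\end{equation}
If $\bar R\le(p-1)\sigma^2$, the equation $(p-1)(1-b)^2+\lambda b^2=\bar R/\sigma^2$ has real roots. Its smaller root $b_0$ lies in $[0,1]$, and
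\begin{equation}\label{lb2}
\bar D(\hat M)\ge\frac q{1+q}\,(\lambda b_0^2-1)_+^2.
\end{equation}
\end{theorem}

\begin{proof}
We correlate the error with a matrix whose posterior mean vanishes, as in the general scheme of Weinstein and Weiss \cite{WW}. The matrix is built from first and second order scores, in the manner of Bhattacharyya \cite{Bh}.

Take $\sigma=1$, assume $\bar D<\infty$, and regard $\omega$ as uniformly distributed. Let $P=I-\omega\omega'$, $Y=PX$ and
\[
H=\omega\omega'-\frac Ip,\qquad
K=\frac{\omega Y'+Y\omega'}{\sqrt\lambda}
+\frac1\lambda\Bigl(YY'-\frac{\|Y\|^2}{p-1}P\Bigr).
\]
Given $\omega$, $Y\sim\mathrm N_p(0,P)$. Hence $\E[K\mid\omega]=0$. Moreover $\|H\|^2=(p-1)/p$ and
\[
\E\|K\|^2=\E\Bigl[\frac{2\|Y\|^2}\lambda+\frac{(p-2)\|Y\|^4}{(p-1)\lambda^2}\Bigr]
=q\,\frac{p-1}p.
\]

Let $\E^*$ denote expectation given $(X,S)$, and put $\nu=\sqrt\lambda\|X\|$. The conditional density of $w=\omega'u$ is proportional to $e^{\nu w}(1-w^2)^{(p-3)/2}$. Integration by parts gives
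\begin{equation}\label{ibp}
\E^*[\nu(1-w^2)f(w)]=\E^*[(p-1)wf(w)-(1-w^2)f'(w)]
\end{equation}
for polynomials $f$. Taking $f=w$ and then $f=1-w^2$, we find
\[
\E^*[\nu w(1-w^2)]=\E^*[pw^2-1],\qquad
\E^*[\nu^2(1-w^2)^2]=(p+1)\E^*[pw^2-1].
\]
Since $u'Hu=w^2-1/p$ and
\[
u'Ku=\frac{2\nu w(1-w^2)}\lambda+\frac{(p-2)\nu^2(1-w^2)^2}{(p-1)\lambda^2},
\]
it follows that $u'\E^*[K]u=q\,u'\E^*[H]u$. Both $\E^*[K]$ and $\E^*[H]$ are symmetric and traceless, and they commute with every orthogonal matrix that fixes $u$. They are therefore multiples of $uu'-I/p$, and so $\E^*[H-K/q]=0$. Consequently
\[
\E\langle M-\hat M,H-K/q\rangle=\E\langle M,H\rangle=\mu-\bar R/p.
\]
As $\E\|H-K/q\|^2=(1+1/q)(p-1)/p$, the Cauchy--Schwarz inequality proves (\ref{lb}).

Next define $b$ by $\E[\omega'(\delta-\theta)]=-b\sqrt\lambda$, so that $\mu\ge\lambda b^2$. By symmetry and (\ref{ibp}) with $f=1$, we have $\E^*[Y]=(p-1)\lambda^{-1/2}\E^*[\omega]$. Thus
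\[
\E[Y'(\delta-\theta)]=\E[Y'\delta]=(p-1)(1-b).
\]
The vectors $\omega$ and $Y$ are orthogonal, so Bessel's inequality gives $\bar R\ge(p-1)(1-b)^2+\lambda b^2$. Hence the roots are real and $b\ge b_0$. Their product is nonnegative and their mean is $(p-1)/(p-1+\lambda)$, so $b_0\in[0,1]$. Therefore $\mu-\bar R/p\ge\lambda b_0^2-1$, which proves (\ref{lb2}).
\end{proof}

\subsection{A positive definite estimator attaining the bound}

When $p$ is large and $\lambda=O(p)$, the leading term of (\ref{class}) is $h^2XX'$. It estimates the outer product of the bias, and truncation leaves it untouched. We shrink this term by replacing $X$ with $\delta_{JS}^+$:
\[
\hat M_\star=\frac SnI+h^2(W)\,\delta_{JS}^+(\delta_{JS}^+)'.
\]
This estimator is positive definite with probability one. The extra factor $(1-c/W)_+^2$ estimates the squared cosine of the angle between $X$ and $\theta$. A similar factor occurs in optimal eigenvalue shrinkage for spiked covariance matrices \cite{DGJ}.

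\begin{theorem}\label{th2}
Let $\delta=\delta_\phi$ with $\phi\in\Phi$, and let $m\ge64$. Put
\[
t=\lambda/p,\qquad\rho=t/(1+t),\qquad b=h(c(1+t)),\qquad Q=b^4(1+2t).
\]
The following statements hold for all $(\theta,\sigma)$.
\begin{enumerate}
\item[(i)] Every truncated estimator satisfies $|D(\hat M)/p^2-Q|\le Cm^{-1/2}$.
\item[(ii)] Every estimator satisfies $\bar D(\hat M)/p^2\ge\rho^2Q-Cm^{-1/2}$.
\item[(iii)] $|D(\hat M_\star)/p^2-\rho^2Q|\le Cm^{-1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Part (ii) also holds for estimators that know $\lambda$ and $\sigma$, so this knowledge is of no help to first order.

\begin{corollary}\label{cor1}
Let $p,n\to\infty$ in any manner, and put $\kappa=(587-143\sqrt{13})/1458$.
\begin{enumerate}
\item[(i)] For $\delta_{JS}$ and $\delta_{JS}^+$, every truncated estimator has maximum risk $(1+o(1))p^2$, while
\[
\inf_{\hat M}\sup_{\theta,\sigma}D(\hat M)=(\kappa+o(1))p^2,\qquad
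\sup_{\theta,\sigma}D(\hat M_\star)=(\kappa+o(1))p^2.
\]
\item[(ii)] For every $\delta$ whose risk nowhere exceeds that of $\delta_{JS}$,
\[
\inf_{\hat M}\sup_{\theta,\sigma}D(\hat M)\ge(\kappa-o(1))p^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For both estimators in (i), $b=1/(1+t)$. Thus $Q$ has maximum $1$, at $t=0$, and $\rho^2Q=\rho^2(1-\rho)^3(1+\rho)$. The latter is largest when $3\rho^2+\rho=1$, where it equals $\kappa$. This proves (i).

For (ii), fix the maximizing $t$ and take $\lambda=pt$. By (\ref{EM}) and Jensen's inequality,
\[
\frac{\bar R}{p\sigma^2}\le1-\frac{n(p-2)^2}{(n+2)p(p+\lambda)}=\rho+o(1).
\]
Since $(1-b_0)^2+tb_0^2=\rho+(1+t)\{b_0-1/(1+t)\}^2$, we get $b_0\to1/(1+t)$. Also $q/(1+q)\to1-\rho^2$. The right side of (\ref{lb2}) is therefore $(\kappa+o(1))p^2$.
\end{proof}

Table 1 shows the limiting risks. It includes $(S/n)I$, which ignores the shrinkage altogether. By Appendix A its limiting risk is $t^2/(1+t)^4$. In the limit its maximum risk is one sixteenth of that of the truncated estimators, and no estimator lowers it by as much as $22\%$.

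\begin{table}[ht]
\centering
\caption{Limits of $D/p^2$ for $\delta_{JS}$ and $\delta_{JS}^+$}
\begin{tabular}{lcccccc}\hline
$\lambda/p$&0&0.5&1&2&4&maximum\\ \hline
UMVUE, truncated&1&0.3951&0.1875&0.0617&0.0144&1\\
$(S/n)I$&0&0.0494&0.0625&0.0494&0.0256&0.0625\\
$\hat M_\star$, lower bound&0&0.0439&0.0469&0.0274&0.0092&0.0490\\ \hline
\end{tabular}
\end{table}

\section{The largest improvement over all minimax estimators of the mean}

\subsection{A lower bound for a prescribed risk reduction}

Let $\mathcal D(\Delta)$ be the class of all minimax estimators $\delta$ that satisfy $R\le(1-\Delta)p\sigma^2$ for at least one $(\theta,\sigma)$. Throughout this section we assume
\begin{equation}\label{range}
1/(3p)\le\Delta\le\Delta_{JS}.
\end{equation}
This range is never empty. Put $\ell=\log\{e/(1-\Delta)\}$, so that $1\le\ell\le1+\log(3m/2)$. Denote the three terms of (\ref{T}) by $T_1$, $T_2$ and $T_3$.

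\begin{theorem}\label{th3}
Let $p\ge3$ and $n\ge1$, and assume (\ref{range}). For every $\delta\in\mathcal D(\Delta)$ and every estimator $\hat M$ of its MSE matrix,
\[
\sup_{\theta,\sigma}D(\hat M)\ge C^{-1}T_{p,n}(\Delta).
\]
\end{theorem}

The proof is in Appendix B. Informally, the terms arise as follows. The first is the cost of estimating $\sigma^2$. Suppose that a saving at the origin fades out near $\lambda=p/k$. A fast decline makes the trace hard to estimate, at a cost $p\Delta^2k^2/m$. A slow decline creates a long bias vector of unknown direction, at a cost $p^2\Delta^4/k^2$. Balancing these gives $T_2$. The data cannot support a decline with $k$ much above $(m/\ell)^{1/2}$, and this gives $T_3$.

\subsection{Shrinkage estimators attaining the bound}

The bound is attained by letting the shrinkage factor of $\delta_{JS}^+$ decay faster. Consider
\begin{equation}\label{taper}
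h(W)=\epsilon\min\{1,A(c/W)^k\},\qquad
\hat M_h=\frac Sn\max\Bigl\{(1-h(W))^2,\frac1n\Bigr\}I.
\end{equation}
Let $m_0$ be a sufficiently large absolute constant. If $m<m_0$, take $A=k=1$ and $\epsilon=\Delta/\Delta_{JS}$. If $m\ge m_0$, take $A=e$, $\epsilon=\min(1,2\Delta)$ and $k=\min(k_1,k_2)$, where
\[
k_1=\bigl\lceil(pm\Delta^2)^{1/4}\bigr\rceil+2,\qquad
k_2=\bigl\lfloor(m/\ell)^{1/2}/11\bigr\rfloor.
\]

\begin{theorem}\label{th4}
Let $p\ge3$ and $n\ge1$, and assume (\ref{range}). With these choices, $\delta=(1-h(W))X$ is minimax and $R\le(1-\Delta)p\sigma^2$ at $\theta=0$. The positive definite estimator $\hat M_h$ satisfies
\[
\sup_{\theta,\sigma}D(\hat M_h)\le C\,T_{p,n}(\Delta).
\]
\end{theorem}

The proof is in Appendix C. Theorems \ref{th3} and \ref{th4} together give
\[
C^{-1}T_{p,n}(\Delta)\le
\inf_{\delta\in\mathcal D(\Delta)}\inf_{\hat M}\sup_{\theta,\sigma}D(\hat M)
\le C\,T_{p,n}(\Delta).
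\]

We note two consequences. When $n\ge p$, the order is $p/n+p\Delta^3\ell$. The MSE matrix of $X$ itself is estimated by $(S/n)I$ with risk $2p/n$. Hence for $n=p$, a minimax estimator can keep this order of accuracy and still save an amount of order $p^{2/3}\sigma^2$, but no more.

At the other end, $T_{p,n}(\Delta_{JS})$ has order $p^2\log(em)/m$. This is the price of matching the risk of $\delta_{JS}$ at the origin. By Corollary \ref{cor1}, matching it everywhere costs at least $(\kappa-o(1))p^2$ as $m\to\infty$.

\section{Concluding remarks}

For large $p$ and $n$, negative eigenvalues contribute little to the maximum risk of the UMVUE for the James--Stein estimator. Most of that risk comes from the largest eigenvalue. Shrinking this eigenvalue removes about $95\%$ of the maximum risk, and the rest cannot be removed.

Theorem \ref{th2} is a first order statement. It is compatible with the gains that Hara found in small dimensions, and we do not claim that $\hat M_\star$ dominates the UMVUE exactly for finite $p$ and $n$. The sharp constant for fixed $n$ and the sharp constants in Section 4 remain open. All our results concern quadratic loss, and the estimators that are best for confidence ellipsoids may be different.

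\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th2}}

Take $\sigma=1$ and put $Z=X-\theta$. Write $\|U\|_j=(\E\|U\|^j)^{1/j}$ for a random scalar, vector or matrix $U$. Let
\[
G=\frac{c(1+t)}W=\frac{n(p-2)}{p(n+2)}\cdot\frac Sn\cdot\frac{p+\lambda}{\|X\|^2}.
\]
The variable $\|X\|^2-p-\lambda=\|Z\|^2-p+2\theta'Z$ has $L^{16}$ norm $O(\sqrt{p+\lambda})$. For $p\ge64$,
\[
\E\|X\|^{-32}=\E\prod_{i=1}^{16}(p+2J-2i)^{-1}\le\min\{(2/p)^{16},\lambda^{-16}\},
\]
where the second bound uses $\E\prod_{i=1}^{16}(J+i)^{-1}\le(2/\lambda)^{16}$. Together with $\|S/n-1\|_8=O(n^{-1/2})$, these facts give $\|G-1\|_8=O(m^{-1/2})$.

We have $0\le b\le2/(1+t)$. The monotonicity of $\phi$ and $h$ places $h(W)$ between $b$ and $bG$. Since $c/W=G/(1+t)$,
\[
|h(W)-b|\le b|G-1|,\qquad|h(W)(1-c/W)_+-\rho b|\le2b|G-1|.
\]
As $\|bX\|_8=O(\sqrt p)$, H\"older's inequality yields
\begin{equation}\label{vec}
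\|hX-bX\|_4+\|h\delta_{JS}^+-\rho bX\|_4=O(\sqrt{p/m}).
\end{equation}

We now use the inequality $\|xx'-yy'\|\le\|x-y\|(\|x\|+\|y\|)$. By (\ref{vec}), $\delta_\phi-\theta$ is within $O(\sqrt{p/m})$ in $L^2$ of $(1-b)Z-b\theta$. The second moment matrix of this vector is $(1-b)^2I+b^2\theta\theta'$, whose trace is $O(p)$. Since $\|I\|=\sqrt p\le p/\sqrt m$,
\begin{equation}\label{Mapprox}
\|M-b^2\theta\theta'\|=O(p/\sqrt m).
\end{equation}
For a truncated estimator, the eigenvalues of $\hat M-h^2XX'$ are at most $(2+6h)S/n$ in absolute value. This matrix therefore has $L^2$ norm $O(\sqrt p)$. By (\ref{vec}) and (\ref{Mapprox}),
\[
\|\hat M-M-b^2(aXX'-\theta\theta')\|_2=O(p/\sqrt m),
\]
where $a=1$ for truncated estimators, $a=\rho^2$ for $\hat M_\star$ and $a=0$ for $(S/n)I$. Direct calculation gives
\begin{align*}
b^4\,\E\|aXX'-\theta\theta'\|^2
&=b^4\bigl[a^2\{(p+\lambda)^2+2p+4\lambda\}-2a(\lambda^2+\lambda)+\lambda^2\bigr]\\
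&=p^2b^4\{a^2(1+t)^2-2at^2+t^2\}+O(p),
\end{align*}
which is $O(p^2)$ uniformly in $t$. Hence
\[
D(\hat M)/p^2=b^4\{a^2(1+t)^2-2at^2+t^2\}+O(m^{-1/2}).
\]
The three values of $a$ give $Q$, $\rho^2Q$ and $b^4t^2$. This proves (i) and (iii).

Part (ii) is trivial for $\lambda=0$. For $\lambda>0$, (\ref{Mapprox}) and $R\le p$ give $\mu-\bar R/p=pb^2t+O(p/\sqrt m)$. Also
\[
1+q=\rho^{-2}\Bigl\{1-\frac2{p(p-1)(1+t)^2}\Bigr\},
\]
so $q/(1+q)=1-\rho^2+O(p^{-2})$. Since $(1-\rho^2)b^4t^2=\rho^2Q$, part (ii) follows from (\ref{lb}).\qed

\section{Proof of Theorem \ref{th3}}

After translating and rescaling the data, we may suppose that the saving occurs at $(\theta,\sigma)=(0,1)$. Let $V=\sup D(\hat M)$, which we may assume finite. Put $g=X-\delta$ and $Z=(X-\theta)/\sigma$. By (\ref{lb}), minimaxity and $q\ge2p/\lambda$,
\begin{equation}\label{mu}
\mu\le1+\sqrt{V\{1+\lambda/(2p)\}}\qquad\text{for all }\lambda>0,\ \sigma>0.
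\end{equation}

We use the priors $\theta\sim\mathrm N_p(0,tvI)$, where $t\ge0$ and $v=\sigma^2$ is fixed. Marginally $X\sim\mathrm N_p(0,\tau I)$ with $\tau=(1+t)v$. Given the data, $\theta\sim\mathrm N_p(\rho X,\rho vI)$ with $\rho=t/(1+t)$. Under such a prior define
\[
r=\frac{\E\|\delta-\theta\|^2}{pv},\qquad b=\frac{\E[X'g]}{p\tau}.
\]
Conditioning on the data gives $\E[\theta'g]=ptvb$ and $\E[(X-\theta)'g]=pvb$. The Bayes risk is $pv\rho$. Therefore
\begin{equation}\label{rb}
\max(\rho,1-2b)\le r\le1.
\end{equation}

\medskip\noindent\emph{Step 1: a bound on the bias.}
We show that for $0<t\le1$ and all $v$,
\begin{equation}\label{bias}
b\sqrt{pt}\le2V^{1/4}+3(V/p)^{1/6}.
\end{equation}
The tool is a differential inequality of the kind used by Hodges and Lehmann \cite{HL} and Stein \cite{Stein}. Fix $\sigma$, let $\theta=\sigma s\omega$ with $\omega$ uniform, and put
\[
U=\omega'(\delta-\theta)/\sigma,\qquad\beta(s)=-\E U.
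\]
The function $\beta$ is smooth. Differentiating $\E[\omega'\delta]/\sigma=s-\beta(s)$ under the integral sign gives $\E[U\omega'Z]=1-\beta'(s)$. By Bessel's inequality, $\mu=\E U^2\ge\beta^2+(1-\beta')^2$. With (\ref{mu}) this yields
\[
2\beta'(s)\ge\beta^2(s)-\sqrt{V\{1+s^2/(2p)\}}.
\]
Suppose that $\beta_0=\beta(s_0)>0$, and let $s_1=s_0+4/\beta_0$. If $\beta_0^4>4V\{1+s_1^2/(2p)\}$, then $\beta$ increases on $[s_0,s_1]$ and satisfies $\beta'\ge\beta^2/4$ there. This gives $1/\beta(s_1)\le1/\beta_0-(s_1-s_0)/4=0$, a contradiction. Hence
\[
\beta_0^4\le4V\{1+s_0^2/p+16/(p\beta_0^2)\}.
\]
It follows that for all $s>0$,
\[
\beta(s)\le\{8V(1+s^2/p)\}^{1/4}+(128V/p)^{1/6}.
\]
Under the normal prior, $s^2\sim t\chi_p^2$ and $ptb=\E[s\beta(s)]$. The inequalities of Cauchy--Schwarz and Jensen now give (\ref{bias}).

\medskip\noindent\emph{Step 2: the trace and the term $T_1$.}
Let $\hat r=\tr\hat M/p$. At each parameter point, $\E(\hat r-R/p)^2\le v^2V/p$. Let $f(\tau,v)$ be the mean of $\hat r$ under the marginal law. Then for $\tau\ge v$,
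\begin{equation}\label{f}
|f(\tau,v)-vr|\le v\sqrt{V/p}.
\end{equation}
The marginal laws form an exponential family. The statistic $\hat r$ is integrable for all $\tau\ge v$, and hence for all $\tau>0$, so we may differentiate under the integral sign. Since $\E[\|Z\|^2-p\mid X,S]=(v/\tau)(\|X\|^2/\tau-p)$, we obtain for $\tau\ge v$
\[
\frac{\partial f}{\partial\tau}=\frac{\E[\hat r(\|Z\|^2-p)]}{2v},\qquad
\frac{\partial f}{\partial v}=\frac{\E[\hat r(S/v-n)]}{2v}.
\]
Both factors multiplying $\hat r$ have mean zero given $\theta$. We may thus replace $\hat r$ by $\hat r-R/p$, and conclude that
\begin{equation}\label{df}
|\partial f/\partial\tau|\le\sqrt{V/2},\qquad
|\partial f/\partial v|\le\sqrt{nV/(2p)}.
\end{equation}
Take $\tau=1$, so that $\rho=1-v$. By (\ref{f}), $f(1,v)\to0$ as $v\to0$. Hence (\ref{rb}), (\ref{f}) and (\ref{df}) give
\[
v(1-v-\sqrt{V/p})\le f(1,v)\le v\sqrt{nV/(2p)}.
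\]
Dividing by $v$ and letting $v\to0$, we get
\begin{equation}\label{T1}
V\ge p/(1+\sqrt{n/2})^2\ge T_1/3.
\end{equation}

From now on we follow the path
\[
(\tau,v)=(1+t,1)\quad\text{if }p\le n,\qquad
(\tau,v)=(1,1/(1+t))\quad\text{if }n<p.
\]
Write $P^t$ for the law of the data and $\E^t$ for expectation on this path. At $t=0$ we have $r\le1-\Delta$. By (\ref{f}) and (\ref{df}), in both cases
\[
vr\le1-\Delta+2\sqrt{V/p}+t\sqrt{mV/(2p)}.
\]
If $p\le n$, then $r=vr$. If $n<p$, then $r-vr\le t\le t\sqrt{3mV/p}$ by (\ref{T1}). Combining this with $r\ge1-2b$ and (\ref{bias}), we find for $0<t\le1$
\begin{equation}\label{key}
\Delta\le\frac{4V^{1/4}+6(V/p)^{1/6}}{\sqrt{pt}}+2\sqrt{V/p}+3t\sqrt{mV/p}.
\end{equation}

\medskip\noindent\emph{Step 3: if $n<p$, then $p^2\Delta^4/m\le CV$.}
Take $t=1/(2\sqrt n)$. Then
\[
\E^t[(dP^0/dP^t)^2]=(1-t^2)^{-n/2}\le2.
\]
By (\ref{rb}), $\E^0[X'g]\ge p\Delta/2$. Also $\E^t[\theta'g\mid X,S]=tvX'g$. Hence
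\[
(p\Delta/2)^2\le2\E^t(X'g)^2\le2(tv)^{-2}\E^t(\theta'g)^2.
\]
Write $g=(X-\theta)-(\delta-\theta)$. By (\ref{mu}) and $\lambda\sim t\chi_p^2$,
\[
\E^t(\theta'g)^2\le2v^2\E^t[\lambda(1+\mu)]\le Cv^2pt(1+\sqrt V).
\]
Thus $p\Delta^2/\sqrt n\le C(1+\sqrt V)$. Here $V\ge1/3$ by (\ref{T1}), and the claim follows.

\medskip\noindent\emph{Step 4: the term $T_2$.}
If $\Delta>\sqrt{m/p}$, then $n<p$ and $T_2\le p^2\Delta^4/m$, so Step 3 applies. If $3\Delta<(pm)^{-1/2}$, then $n<p$ by (\ref{range}), and $T_2<1<T_1$.

In the remaining case take $t=(3\Delta)^{-1/2}(pm)^{-1/4}\le1$ and write $V=xT_2$. Then
\begin{gather*}
\sqrt{pt}=(T_2/3)^{1/4}/\Delta,\qquad p^2T_2\ge1/27,\\
\sqrt{T_2/p}\le\Delta,\qquad t\sqrt{mT_2/p}=\Delta/\sqrt3.
\end{gather*}
Since $(V/p)^{1/6}=x^{1/6}T_2^{1/4}(p^2T_2)^{-1/12}$, inequality (\ref{key}) gives
\[
1\le C(x^{1/4}+x^{1/6}+x^{1/2}).
\]
Hence $T_2\le CV$ in every case.

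\medskip\noindent\emph{Step 5: the term $T_3$.}
Suppose first that $\ell\le4$. Then Step 3 applies when $n<p$, and $T_3\le4T_2$ when $p\le n$.

For $\ell>4$ we change measure, as in the constrained risk inequality of Brown and Low \cite{BL}. Take $t^2=\ell/(8m)$, which is at most $1/4$, and let $L=dP^t/dP^0$. Direct integration gives
\[
\E^0[L^2\|X\|^2]=
\begin{cases}
p(1-t^2)^{-p/2}(1+t)/(1-t),&p\le n,\\
p(1-\rho^2)^{-n/2},&n<p.
\end{cases}
\]
Both expressions are at most $3pe^{mt^2}$. Since $\E^0\|\delta\|^2\le p(1-\Delta)=pe^{1-\ell}$ and $\tau\ge1$,
\[
1-b=\frac{\E^0[LX'\delta]}{p\tau}\le(3e^{1-7\ell/8})^{1/2}\le\frac12.
\]
So $b\ge1/2$, and (\ref{bias}) gives $\min\{(pt)^2,p(pt)^3\}\le CV$. As $pt\ge1$, the minimum equals $p^2\ell/(8m)\ge T_3/8$.\qed

\section{Proof of Theorem \ref{th4}}

We take $\sigma=1$ and begin with a risk bound for the whole family (\ref{taper}).

\begin{lemma}\label{lem}
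Let $0<\epsilon\le1$ and $1\le A\le e$, and let $k$ be an integer with $1\le k\le\sqrt m$. For $\delta=(1-h(W))X$,
\[
\sup_{\theta,\sigma}D(\hat M_h)\le
C\Bigl(\frac pn+\frac{p\epsilon^2k^2}m+\frac{p^2\epsilon^4}{k^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\psi=(1-h)^2$. By (\ref{JB}), $M=\alpha I+\gamma\theta\theta'$, where
\[
\alpha=\E_{p+2}\psi,\qquad
\gamma=\E_{p+4}h^2+2(\E_{p+2}h-\E_{p+4}h).
\]

We first bound $\lambda\gamma$. We have $0\le h\le\epsilon$ and $0\le-Wh'\le kh$. Apply the identity
\[
\E F(\chi^2_{d+2})=\E F(\chi^2_d)+(2/d)\E[\chi^2_dF'(\chi^2_d)]
\]
to the numerator of $W$, conditionally on $J$ and the denominator. It gives $0\le\E_{p+2}h-\E_{p+4}h\le(2k/p)\E_{p+2}h$. Thus
\[
0\le\gamma\le(\epsilon+4k/p)\E_{p+2}h.
\]
The condition on $k$ implies $2k\le p$ and $k-1\le p/4$. Using $h\le e\epsilon(c/W)^k$ and $c\le p/n$, we get
\begin{align*}
\E_{p+2}h&\le e\epsilon\,\E\prod_{i=0}^{k-1}\frac{c(n+2i)}{p+2J-2i}\\
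&\le e\epsilon\Bigl(\prod_{i=0}^{k-1}\frac{1+2i/n}{1-2i/p}\Bigr)\E(1+2J/p)^{-k}.
\end{align*}
The last product is at most $\exp(3k^2/m)\le e^3$. Moreover $(1+2J/p)^k\ge(2k/p)(1+J)$ and $\lambda\E(1+J)^{-1}\le2$. Hence $\lambda\E_{p+2}h\le e^4\epsilon p/k$, and
\begin{equation}\label{gamma}
\lambda\gamma\le C(p\epsilon^2/k+\epsilon).
\end{equation}

We turn to $\alpha$. Let $U\sim\chi^2_{d+2J}$ with $d\ge3$. The Poisson identity $\lambda\E F(J)=\E[2JF(J-1);J\ge1]$ gives
\[
\lambda\E\frac1U=\E\Bigl[\frac{2J}{d-4+2J};J\ge1\Bigr]\le\E\frac{2J+4}{d-2+2J}.
\]
Since $\log^2x\le x-2+1/x$, it follows that
\[
\E\log^2\frac U{d+\lambda}\le(d+\lambda)\E\frac1U-1\le\frac6{d-2}.
\]
Also $\log\chi^2_1$ and $\log\chi_2^2$ have finite second moments. Therefore
\[
\E_d\log^2\{nW/(p+\lambda)\}\le C/m\qquad\text{for }d=p,\ p+2.
\]
As a function of $\log W$, $\psi$ is Lipschitz with constant $2\epsilon k$. Comparing both $\psi(W)$ and $\alpha$ with $\psi((p+\lambda)/n)$, we obtain $\E(\psi(W)-\alpha)^2\le C\epsilon^2k^2/m$. Finally,
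\[
\|\hat M_h-M\|\le\sqrt p\,\{|S/n-1|+1/n+|\psi(W)-\alpha|\}+\lambda\gamma.
\]
The lemma follows from (\ref{gamma}) and $\epsilon^2\le p\epsilon^2k^2/m$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{th4}.}
By considering $m=n$ and $m=p$ separately, we see from (\ref{range}) that
\begin{equation}\label{small}
p\Delta^2/m\le T_1+3T_2.
\end{equation}

Suppose that $m<m_0$. Then $\delta=(1-\epsilon)X+\epsilon\delta_{JS}^+$. Since the loss is convex and $\delta_{JS}^+$ dominates $\delta_{JS}$, the estimator $\delta$ is minimax and saves at least the fraction $\epsilon\Delta_{JS}=\Delta$ at $\theta=0$. We have $\epsilon\le9\Delta$ and $p^2\Delta^4\le m_0T_3$. Lemma \ref{lem} and (\ref{small}) give the risk bound.

Suppose that $m\ge m_0$. Because $1\le\ell\le1+\log(3m/2)$, a large $m_0$ ensures $3\le k\le\sqrt m$. The function $\phi=Wh$ is Lipschitz, with $\phi\le e^{1/3}c\le1.4c$ and $\phi'\ge-kh$. The integrand in (\ref{EM}) is thus at least
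\[
h\,(p-2)\Bigl\{0.6-5.6k\Bigl(\frac1{p-2}+\frac1{n+2}\Bigr)\Bigr\}.
\]
This is nonnegative for large $m_0$, so $\delta$ is minimax.

At $\theta=0$, (\ref{JB}) gives $1-R/p=\E_{p+2}(2h-h^2)\ge\E_{p+2}h$. Here $h=\epsilon$ unless $W>ce^{1/k}$. For large $m_0$ we have $\log\{(p+2)/(nc)\}\le14/m\le1/(3k)$. The event $W>ce^{1/k}$ therefore requires
\[
\log\{\chi^2_{p+2}/(p+2)\}>1/(3k)\quad\text{or}\quad\log(\chi^2_n/n)<-1/(3k).
\]
Chernoff's bound gives $\Pr\{\pm\log(\chi_d^2/d)>x\}\le e^{-dx^2/6}$ for $0\le x\le1$. Since $k\le k_2$, the event has probability at most
\[
2e^{-m/(54k^2)}\le2e^{-2\ell}\le(1-\Delta)/2.
\]
Hence $1-R/p\ge\epsilon(1+\Delta)/2\ge\Delta$.

It remains to bound the terms in Lemma \ref{lem}. From $\epsilon\le2\Delta$ and the definition of $k$,
\begin{align*}
\frac{p\epsilon^2k^2}m&\le\frac{4p\Delta^2k_1^2}m\le C\Bigl(\frac{p\Delta^2}m+T_2\Bigr),\\
\frac{p^2\epsilon^4}{k^2}&\le16p^2\Delta^4(k_1^{-2}+k_2^{-2})\le C(T_2+T_3).
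\end{align*}
Together with (\ref{small}), this completes the proof.\qed

\end{document}
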